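# The Price of Uniform Feasibility in Contextual Stochastic Programs with Expected-Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven policy for a contextual stochastic program is *safe* if, with probability $1-\rho$, it is feasible at every context. We determine the cost of safety when the uncertainty is an unknown $s$-smooth function of $d$ features and of a noise that need not be additive or have a density. For convex constraints such as integrated chance and Conditional Value-at-Risk constraints, the minimax average excess cost from $n$ observations is of order

$$\delta^{\frac{s}{2s+d}}+\delta^{\frac{2}{d+2}},\qquad \delta=\frac{\log(n/\rho)}{n}.$$

The upper bound holds when the objective is strongly convex in the decisions that multiply random coefficients. For any convex objective, it holds on average over linear perturbations. For $d\ge3$ and sufficiently smooth models, the exponent is twice the best one available to nearest-neighbor weights. It is also larger than the best exponent for estimating the constraints at a single context.

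**Keywords:** Expected-value constraints, Contextual optimization, Minimax rates, Decision rules

## 1 Introduction

Limits on risk apply given what is known when a decision is made. A fund that observes interest rates before rebalancing wants its Conditional Value-at-Risk (CVaR) to be acceptable at those rates, whatever they turn out to be. Rahimian and Pagnoncelli [13] formalized this requirement as contextual expected-value-constrained programming (ECP). They weight past observations by $k$-nearest neighbors (kNN), as in [2], and tighten the constraints, as in [17]. A uniform error bound from [3] then gives feasibility at all contexts at once, with high probability. We call a procedure with this property *safe*.

A large margin makes safety easy, so the question is how much safety has to cost. With $n$ observations and $d$ features, the uniform kNN bound leads at best to a margin of order $(\log n/n)^{1/(d+2)}$. Faster rates are known in contextual optimization when the conditional expected cost is smooth in the features [4, 8], or when the noise can be recovered from regression residuals [9].

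Neither property follows from smoothness of the mechanism that generates the data. If $Y=F(X,\xi)$ with $F$ smooth in $X$, the conditional shortfall $\mathbb E[F(x,\xi)_+]$ may still have kinks. This happens even in the random-coefficient model $Y=A+B^\top X$.

Our first contribution is the exact order of the cost of safety in the model $Y=F(X,\xi)$, including logarithms and the confidence level (Theorems 1 and 2). For $d\ge3$ and sufficiently smooth $F$, an average excess cost of $\varepsilon$ requires about $\varepsilon^{-(d+2)/2}$ observations. Every sample average approximation (SAA) with nonnegative feature-based weights needs at least order $\varepsilon^{-(d+2)}$ (Proposition 2). The constraints themselves cannot be estimated to accuracy $\varepsilon$ with fewer than order $\varepsilon^{-d}$ observations (Proposition 1). Thus uniform feasibility is cheaper than uniform convergence.

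Our second contribution is the procedure that attains this rate. It tests an affine decision rule on the neighbors of the current context and implements the value of the rule at that context. Jensen's inequality makes the first-order bias conservative at every context. This bias can be large at some contexts, but we show that its average is of second order.

Several ingredients have precedents:

- Convexity is used to sign the bias of confidence bands in [6].
- Local polynomial rules appear in quantile regression [5], and piecewise affine rules in contextual optimization [18].
- Our interpolation at the vertices of a simplex is an Edmundson–Madansky bound [10].
- The first term of our rate is Stone's regression rate [15].
- Two-sided rates for learning conditional distributions are studied in [11, 16]. Like [16], we decompose test functions across scales.
- Our lower bound uses the connection between random coefficients and the Radon transform [7].

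To our knowledge, the exponent $2/(d+2)$ for safe decisions and its separation from the estimation rate are new.

Section 2 describes the problem and the procedure. Section 3 states and proves the guarantees, and Section 4 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Positive constants $c,C$ may change from line to line. They depend on the dimensions, the deterministic problem data, and the constants in the assumptions. They do not depend on $n$, $\rho$, or the particular distribution. The *spectrum* of a function is the support of its distributional Fourier transform. Minimizers are selected measurably.

## 2 Contextual Expected-Value-Constrained Programming

Let $X\in\mathcal X=[0,1]^d$ be the features and $Y=F(X,\xi)\in\mathbb R^{d_y}$ the uncertainty, with $\xi$ independent of $X$. The map $F$ and the distributions of $X$ and $\xi$ are unknown. At context $x$ we wish to solve

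$$z^*(x)=\min_{u\in\mathcal U}\ f(u)\quad\text{s.t.}\quad m_t(u;x):=\mathbb E[\ell_t(u,F(x,\xi))]\le0,\ \ t\in\mathcal T.\tag{C-ECP}$$

We denote the feasible set by $\mathcal U(x)$ and a solution by $u^*(x)$. This is the formulation of [13], with the target level and the sign absorbed in $\ell_t$.

### 2.1 Examples

We consider losses of the form

$$\ell_t(u,y)=\varphi_t(H_t(u,y)),\tag{1}$$

where $\varphi_t$ is convex and Lipschitz, and the vector-valued map $H_t$ is affine in each argument. Let $\Pi$ be an orthogonal projection such that the bilinear part of every $H_t$ depends on $u$ only through $\Pi u$. The choice $\Pi=I$ is always allowed. When only right-hand sides are random, we may take $\Pi=0$.

An integrated chance constraint has loss $(y_0-u^\top y)_+-\beta$. A CVaR constraint at level $p$ has loss $\eta+(u^\top y-\eta)_+/(1-p)-\beta$, where $\eta$ is an additional decision [14] that $\Pi$ discards. Quantile deviations and second-order dominance inequalities at finitely many thresholds also have the form (1).

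Our lower bounds use a single CVaR constraint. With $L=2\sqrt d+1$ and scalar $Y$, the problem is

$$\min_{(\tau,\eta)\in[-3L,3L]^2}\ \tau\quad\text{s.t.}\quad \eta+2\,\mathbb E[(Y-\eta)_+\mid X=x]\le\tau.\tag{CV}$$

Here $\Pi=0$. If $|Y|\le2L$, then

$$z^*(x)=\mathrm{CVaR}_{1/2}[Y\mid X=x]=\mathbb E[Y\mid X=x]+\min_\eta\mathbb E[\,|Y-\eta|\mid X=x].\tag{2}$$

This equals $\mathbb E[\,|Y|\mid X=x]$ when the conditional distribution is symmetric about zero.

### 2.2 Safe Procedures and Weighted SAA

A procedure maps i.i.d. observations $(X^i,Y^i)_{i\le n}$ to a policy $\hat u:\mathcal X\to\mathcal U$. It is *$\rho$-safe* on a class of models if, for each model $P$ in the class,

$$P^n\{\hat u(x)\in\mathcal U(x)\ \ \forall x\in\mathcal X\}\ge1-\rho.$$

Its average excess cost is

$$\mathrm{Reg}(\hat u)=\int\big(f(\hat u(x))-z^*(x)\big)_+\,P_X(dx).$$

A *weighted SAA* replaces the constraints by $\sum_i w_i\ell_t(u,Y^i)+\kappa\le0$. The probability vector $w$ and the margin $\kappa\ge0$ may depend on $x$ and $X^1,\dots,X^n$. The kNN method of [13] is of this type.

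### 2.3 A Locally Affine Data-Driven Approximation

Fix $\rho\in(0,1/4]$ and the smoothness $s\ge1$. Set

$$\delta=\frac{\log(n/\rho)}n,\qquad h=\delta^{\frac1{d+2}},\qquad R=\delta^{\frac s{2s+d}}+\delta^{\frac2{d+2}}.$$

Let $a_0,\dots,a_d$ be the vertices of a simplex with centroid $0$ that contains $[-1,1]^d$. Let $\lambda_j(\cdot)$ be its barycentric coordinates. Put $\bar a=\max_j\|a_j\|_\infty$ and $\mathcal X_h=[\bar ah,1-\bar ah]^d$. Fix a $1/n$-net of $\mathcal X_h$ with $O(n^d)$ points, and let $\hat x$ be the net point nearest to $x$. The approximation has three components.

*Centered weights.* We choose a probability vector $W$, depending only on $\hat x$ and the observed features, such that

$$\sum_iW_iX^i=\hat x,\qquad W_i\le\frac C{nh^d}\,\mathbb 1\{\|X^i-\hat x\|_\infty\le h\}.\tag{3}$$

*An affine rule.* For $v=(v_0,\dots,v_d)\in\mathcal U^{d+1}$, define

$$v(x')=\sum_j\lambda_j\Big(\frac{x'-\hat x}h\Big)v_j,\qquad \bar v=v(\hat x)=\frac1{d+1}\sum_jv_j,\qquad D(v)=\max_{j,l}\|\Pi(v_j-v_l)\|.$$

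*A control variate.* Let $\chi$ be a real Schwartz function on $\mathbb R^{d_y}$ with integral one and spectrum in the unit ball. Let $\ell_t^r(u,\cdot)$ be the convolution of $\ell_t(u,\cdot)$ with $r^{-d_y}\chi(\cdot/r)$. The proof of Lemma 3 constructs an estimator $\hat M_t(u;x')$ of $M_t(u;x')=\mathbb E[\ell_t^h(u,F(x',\xi))]$. Put

$$\hat S_t(v)=\sum_iW_i\Big[\ell_t(v(X^i),Y^i)-\ell_t^h(v(X^i),Y^i)+\hat M_t(v(X^i);X^i)\Big].\tag{4}$$

Define the margin

$$\kappa(x)=R+\|x-\hat x\|+h^{3/2}\,\mathbb 1\{\operatorname{dist}(x,\partial\mathcal X)\le2\sqrt h\}.$$

For a sufficiently large constant $C_*$, we solve

$$\min_{v\in\mathcal U^{d+1}}\ f(\bar v)\quad\text{s.t.}\quad\hat S_t(v)+C_*\big(\kappa(x)+hD(v)\big)\le0,\ \ t\in\mathcal T,\tag{LA-ECP}$$

and implement $\hat u(x)=\bar v$. Let $\mathcal U_n(x)$ be the set of all $\bar v$ with $v$ feasible. If the construction fails or the problem is infeasible, we return a fixed point of $\mathcal U$.

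## 3 Finite Dataset Guarantees of (LA-ECP)

We work under four assumptions.

**Assumption 1.** *The set $\mathcal U\subset\mathbb R^{d_u}$ is nonempty, convex and compact. The function $f$ is convex and Lipschitz on $\mathcal U$. The set $\mathcal T$ is finite, and the losses have the form (1).*

**Assumption 2.** *The features have a density on $\mathcal X$ with values in $[\vartheta,1/\vartheta]$, where $\vartheta\in(0,1]$.*

**Assumption 3.** *Let $\underline s=\lceil s\rceil-1$. For every $\xi$, the partial derivatives of $F(\cdot,\xi)$ of orders $1,\dots,\underline s$ are bounded by $N$. Those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $N$. Moreover, $\mathbb E\exp(\|F(0,\xi)\|^2/N^2)\le2$.*

**Assumption 4.** *There is $\gamma>0$ such that each $x\in\mathcal X$ admits $u^\circ(x)\in\mathcal U$ with $m_t(u^\circ(x);x)\le-\gamma$ for all $t$.*

For $s=1$, the smoothness condition says that $F(\cdot,\xi)$ is $N$-Lipschitz. Let $\mathcal P$ be the class of models satisfying Assumptions 2–4 with given constants.

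### 3.1 Main Results

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $\delta$ is below a sufficiently small constant. With probability at least $1-\rho$, the following hold simultaneously.*

*(a) $\emptyset\ne\mathcal U_n(x)\subseteq\mathcal U(x)$ for all $x\in\mathcal X$.*

*(b) If $f(u)-\mu\|\Pi u\|^2$ is convex for some $\mu>0$, then $\mathrm{Reg}(\hat u)\le CR$.*

*(c) For general convex $f$, let $\mathrm{Reg}_\zeta$ be the average excess cost when both problems use the objective $f(u)-\zeta^\top u$. Then $\int_{\|\zeta\|\le1}\mathrm{Reg}_\zeta\,d\zeta\le CR$.*

Part (b) covers all convex objectives when $\Pi=0$. It also covers minimum-variance portfolios with a positive definite covariance matrix under any of the constraints in Section 2.1.

For (CV), call a model in $\mathcal P$ *linear* if $X$ is uniform, $|Y|\le2L$, and $Y=A+B^\top X$ with $(A,B)$ independent of $X$. In the next three results, $\gamma\le1$ and $N$ exceeds a constant depending only on $s$ and $d$.

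**Theorem 2.** *For $\delta$ below a sufficiently small constant, every procedure for (CV) that is $\rho$-safe on $\mathcal P$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{Reg}(\hat u)\ge cR.$$

*The lower bound $c\,\delta^{2/(d+2)}$ remains valid when both safety and the supremum are restricted to linear models.*

**Proposition 1.** *Fix $x_0\in\mathcal X$. For every estimator $\hat z$ of the optimal value of (CV) at $x_0$, some linear model satisfies*

$$P^n\{|\hat z-z^*(x_0)|\ge cn^{-1/d}\}\ge1/4.$$

*The same holds for estimating the constraint function at $(\tau,\eta)=(0,0)$ and $x_0$.*

**Proposition 2.** *Every weighted SAA for (CV), solved without the upper bound on $\tau$, has $\mathbb E\,\mathrm{Reg}(\hat u)\ge cn^{-1/(d+2)}$ on some linear model.*

**Remark 1.** Replacing $\rho$ by $\rho/n$ at most doubles $\delta$ and turns Theorem 1(b) into a bound in expectation. Hence $R$ is the minimax rate. For small $\varepsilon$, the dataset size needed for $\rho$-safety and expected excess cost $\varepsilon$ is of exact order

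$$\big(\varepsilon^{-2-d/s}+\varepsilon^{-1-d/2}\big)\log\frac1{\varepsilon\rho}.$$

The second term dominates when $s(d-2)\ge2d$. For fixed $\rho$, we have $R=o(n^{-1/d})$ whenever $s(d-2)>d$, for example when $s=2$ and $d\ge5$. In this range, Proposition 1 shows that any margin covering the two-sided estimation error is much larger than $R$.

**Remark 2.** The control variate can make (LA-ECP) nonconvex, but for $s\le2$ it is unnecessary. Delete the last two terms in (4) and take $h=\delta^{1/(2s+d)}$. Lemma 3 then follows directly from (8), and the remaining proofs are unchanged. This gives a convex program with the optimal rate. For $s>2$, running this convex program with $s=2$ gives $\delta^{2/(d+4)}$.

### 3.2 Proofs

Throughout, $\delta$ is small and $\sigma=\min\{s,2\}$. Note that $h^\sigma\le R$ and $1/n\le\delta\le R$.

The loss $\ell_t(u,\cdot)$ is Lipschitz uniformly in $u\in\mathcal U$. Both $|\ell_t(u,y)|$ and the Lipschitz constant of $\ell_t(\cdot,y)$ are at most $C(1+\|y\|)$. The function $m_t$ is convex in $u$ and Lipschitz in $(u,x)$.

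#### 3.2.1 Convexity and Regularity

The constraints are nearly jointly convex in the decision and the context.

**Lemma 1.** *Let $\theta$ be a probability vector, $u_j\in\mathcal U$ and $x_j\in\mathcal X$. Put $\bar u=\sum\theta_ju_j$ and $\bar x=\sum\theta_jx_j$, and suppose that $\|x_j-\bar x\|\le b$. Then*

$$m_t(\bar u;\bar x)\le\sum_j\theta_jm_t(u_j;x_j)+Cb^\sigma+Cb\max_j\|\Pi(u_j-\bar u)\|.$$

*Proof.* Fix $\xi$, and let $y_j=F(x_j,\xi)$ and $\bar y=\sum\theta_jy_j$. We have $\|y_j-\bar y\|\le Cb$ and $\|\bar y-F(\bar x,\xi)\|\le Cb^\sigma$. For $s>1$, the second bound holds because the first-order Taylor terms cancel. If $H_t^{\rm bil}$ is the bilinear part of $H_t$, then

$$\sum_j\theta_jH_t(u_j,y_j)-H_t(\bar u,\bar y)=\sum_j\theta_jH_t^{\rm bil}\big(\Pi(u_j-\bar u),y_j-\bar y\big).$$

Apply the convexity and Lipschitz continuity of $\varphi_t$, and average over $\xi$. □

Mixing any $u\in\mathcal U$ with $u^\circ(x)$ gives the error bound

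$$z^*(x)\le f(u)+C\max_t m_t(u;x)_+.\tag{5}$$

In particular, $z^*$ is Lipschitz.

**Lemma 2.** *Let $b_j$ be vectors with $\|b_j\|_\infty\le\bar ah$.*

*(i) For every probability vector $\theta$,*

$$\Big|\int_{\mathcal X_h}\Big[\sum_j\theta_jz^*(x+b_j)-z^*\Big(x+\sum_j\theta_jb_j\Big)\Big]dx\Big|\le Ch^2.$$

*(ii) Under the condition of Theorem 1(b),*

$$\int_{\mathcal X_h}\|\Pi(u^*(x+b_0)-u^*(x+b_1))\|\,dx\le Ch^{\sigma/2}.$$

*(iii) For general convex $f$, solutions $u^*_\zeta$ for the objectives $f(u)-\zeta^\top u$ satisfy*

$$\int_{\|\zeta\|\le1}\int_{\mathcal X_h}\|u_\zeta^*(x+b_0)-u_\zeta^*(x+b_1)\|\,dx\,d\zeta\le Ch^{\sigma/2}.$$

*Proof.* (i) The function $Z(b)=\int_{\mathcal X_h}z^*(x+b)\,dx$ has gradient $\int_{\mathcal X_h+b}\nabla z^*$. This gradient is Lipschitz, since $\nabla z^*$ is bounded and the symmetric difference of $\mathcal X_h+b$ and $\mathcal X_h+b'$ has volume at most $C\|b-b'\|$. Expand $Z$ to first order at $\sum\theta_jb_j$.

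(ii) Let $\Delta(x)$ be the integrand. Let $\Gamma(x)$ be the bracket in (i) for $\theta=(\frac12,\frac12)$. Apply Lemma 1 and (5) to the midpoint of the two solutions, at the midpoint of the two contexts. Strong convexity gives

$$\tfrac\mu4\Delta^2\le\Gamma+Ch^\sigma+Ch\Delta.$$

Hence $\frac\mu8\Delta^2\le\Gamma+Ch^\sigma$. Integrate, then use (i) and the Cauchy–Schwarz inequality.

(iii) We compare solution maps through their proximal maps. This uses Minty's parametrization of monotone graphs, as in [1].

Let $\Phi_0,\Phi_1$ be closed proper convex functions with domains in the ball of radius $U$ about the origin. Let $J_i$ be their proximal maps, and let $u_i(\zeta)$ minimize $\Phi_i(u)-\zeta^\top u$. This minimizer is unique for almost every $\zeta$, because the conjugate of $\Phi_i$ is differentiable almost everywhere. We claim that

$$\int_{\|\zeta\|\le1}\|u_1(\zeta)-u_0(\zeta)\|\,d\zeta\le\int_{\|p\|\le U+1}\|J_1(p)-J_0(p)\|\,dp.\tag{6}$$

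Each $J_i$ is the 1-Lipschitz gradient of a convex function, and $\|J_i\|\le U$. For $\alpha\in[0,1]$ and $\eta\in(0,1)$, convolve $(1-\eta)((1-\alpha)J_0+\alpha J_1)$ with a nonnegative mollifier of width $\eta$. Call the result $J_\alpha^\eta$.

The map $Q_\alpha=I-J^\eta_\alpha$ is a diffeomorphism, and its Jacobian $Q_\alpha'$ is symmetric with eigenvalues in $[\eta,1]$. Thus $\|(Q_\alpha')^{-1}\|\det Q_\alpha'\le1$. For $\|\zeta\|\le1$, the inverse $p_\alpha(\zeta)=Q_\alpha^{-1}(\zeta)$ satisfies

$$\|p_\alpha\|\le U+1,\qquad \partial_\alpha p_\alpha=(Q_\alpha')^{-1}(J^\eta_1-J^\eta_0)(p_\alpha).$$

Integrating in $\alpha$ and substituting $\zeta=Q_\alpha(p)$ yields

$$\int_{\|\zeta\|\le1}\|p_1-p_0\|\,d\zeta\le\int_{\|p\|\le U+1}\|J^\eta_1-J^\eta_0\|\,dp.$$

As $\eta\to0$, we have $J_i^\eta\to J_i$ uniformly. Every limit point $p$ of $p_i(\zeta)$ satisfies $p-J_i(p)=\zeta$, so $\zeta\in\partial\Phi_i(p-\zeta)$. Therefore $p_i(\zeta)\to\zeta+u_i(\zeta)$ almost everywhere, and Fatou's lemma proves (6).

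Now let $\Phi_i$ equal $f$ on $\mathcal U(x+b_i)$ and $+\infty$ elsewhere. Then $J_i(p)$ solves (C-ECP) at $x+b_i$ with objective $f(u)+\|u-p\|^2/2$. Part (ii), with $\Pi=I$, applies to this objective uniformly over $\|p\|\le U+1$. Integrating (6) over $x$ proves (iii). □

#### 3.2.2 Estimating the Averaged Constraints

Let $S_t(v)=\sum_iW_im_t(v(X^i);X^i)$.

**Lemma 3.** *There is an estimator $\hat M_t$ such that the following holds with probability at least $1-\rho$. Weights satisfying (3) exist at every net point, and*

$$|\hat S_t(v)-S_t(v)|\le C\kappa(x)\qquad\text{for all }x\in\mathcal X,\ v\in\mathcal U^{d+1},\ t\in\mathcal T.$$

*Proof.* Fix an integer $k>sd$. It will be taken large depending only on $s$ and $d$.

*Step 1: Weights.* Partition $\mathcal X$ into congruent cubic cells of side $\eta\in[C_1\delta^{1/d},2C_1\delta^{1/d}]$, with $C_1$ large. By Chernoff's bound, every cell contains at least $\vartheta n\eta^d/2$ observations, except with probability $\rho/3$. We work on this event.

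Since $\eta/h\to0$, each of the $2^d$ orthant subcubes of $\hat x+[-h,h]^d$ contains at least $cnh^d$ observations. The feature means of these subcubes lie one in each orthant at $\hat x$, so no hyperplane strictly separates them from $\hat x$. Write $\hat x$ as a convex combination of the means, and spread each coefficient evenly over the observations in its subcube. This gives (3).

Next let $b_{\min}=C_0\delta^{1/d}$, with $C_0$ large. For $x\in\mathcal X$ and $b\in[b_{\min},1]$, choose a cube $Q\ni x$ that is a union of cells and has side in $[b/2,b]$. Let $\pi$ be the vector of monomials of degree less than $k$, in coordinates that map $Q$ to the unit cube. Let $\omega_i\le C/n$ be $\eta^d$ divided by the number of observations in the cell of $X^i$. The matrix

$$G=|Q|^{-1}\sum_{X^i\in Q}\omega_i\pi(X^i)\pi(X^i)^\top$$

is within $C\eta/b$ of the Lebesgue Gram matrix on the unit cube. Its inverse is therefore bounded. Define

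$$w_i(x,b)=|Q|^{-1}\omega_i\,\pi(x)^\top G^{-1}\pi(X^i)\,\mathbb 1\{X^i\in Q\}.$$

These weights reproduce the value at $x$ of every polynomial of degree less than $k$, and

$$\sum_i|w_i|\le C,\qquad\max_i|w_i|\le\frac C{nb^d}.\tag{7}$$

*Step 2: Noise.* Condition on the features. Suppose that $w$ satisfies (7) and that the $Z_i$ are independent, centered and sub-Gaussian with variance proxy $Cr^2$. Since $\sum w_i^2\le C/(nb^d)$,

$$\Big|\sum_iw_iZ_i\Big|\le Cr(\delta/b^d)^{1/2}\tag{8}$$

except with probability $\rho n^{-C'}$. Here $C'$ can be any prescribed constant.

We apply (8) below to polynomially many weight vectors, and to decisions in $n^{-2}$-nets of $\mathcal U$ and $\mathcal U^{d+1}$. All these bounds hold together except with probability $\rho/3$. Also, $\max_i\|Y^i\|\le C\sqrt n$ except with probability $\rho/3$. The summands are then $C\sqrt n$-Lipschitz in the decision. Extending from the nets to all decisions adds at most $C/n$ in total over the $O(\log n)$ scales used below.

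*Step 3: Decomposition across scales.* Let $r_j=2^jh$ for $0\le j\le J$, where $r_J\in(1/2,1]$. Suppressing $t$ and $u$, write

$$\ell^h=\sum_{j=0}^J\psi_j,\qquad \psi_j=\ell^{r_j}-\ell^{2r_j}\ \ (j<J),\qquad\psi_J=\ell^{r_J}.$$

For $|\alpha|\ge1$ we have $|\partial^\alpha\psi_j|\le C_\alpha r_j^{1-|\alpha|}$. For $j<J$, we also have $|\psi_j|\le Cr_j$, and the spectrum of $\psi_j$ lies in the ball of radius $1/r_j$. Finally, $|\psi_J(y)|\le C(1+\|y\|)$. Thus (8) applies to each centered $\psi_j(Y^i)$ with $r=r_j$.

At each point $x\in\{X^1,\dots,X^n\}$ we set

$$\hat M(u;x)=\sum_j\sum_iw_i^{(j)}\psi_j(u,Y^i),$$

with a separate choice of weights at each scale.

Fix a scale $r$, with piece $\psi$, and fix $\xi$. Let $T$ be the Taylor polynomial of $F(\cdot,\xi)$ at $x$ of degree $\underline s$. Then $\|F(x',\xi)-T(x')\|\le C\|x'-x\|^s$. The derivatives of order $k$ of $\psi\circ T$ are at most $Cr^{1-k}$ on $\mathcal X$. Polynomial reproduction gives

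$$\Big|\sum_iw_i(x,b)\psi(F(X^i,\xi))-\psi(F(x,\xi))\Big|\le C\big(b^s+r(b/r)^k\big).\tag{9}$$

This holds for every $x\in\mathcal X$, and averaging over $\xi$ bounds the bias.

Our default choice is $w(x,b)$ with

$$b=C_0\min\big\{(r^2\delta)^{1/(2s+d)},\,(r^{2k}\delta)^{1/(2k+d)}\big\}.$$

This bandwidth lies in $[b_{\min},1]$, since $\delta^{1/d}\le r\le1$. Put $\nu=d/(4k+2d)$. By (8) and (9), the error at scale $r$ is at most

$$C(r^2\delta)^{\frac s{2s+d}}+Cr(\delta/r^d)^{\frac12-\nu}\le C(r^2\delta)^{\frac s{2s+d}}+C\delta^{-\nu}h^2(h/r)^{d/2-1}.\tag{10}$$

The first terms sum to at most $CR$. The second terms sum to at most $C\delta^{1/2-\nu}\log(1/\delta)$ if $d\le2$, and to at most $C\delta^{-\nu}h^2$ if $d\ge3$. When $s(d-2)<2d$, these bounds are at most $CR$ for large $k$.

*Step 4: The case $s(d-2)\ge2d$.* Now $d\ge3$ and $s>2$. Let $\theta=\max\{2/s,3/4\}<1$. For large $k$, the second terms in (10) sum to at most $Ch^{3/2}$ over all scales, and to at most $Ch^2$ over scales $r>h^\theta$.

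It remains to improve the scales $r\le h^\theta$ when $\operatorname{dist}(x,\partial\mathcal X)\ge\sqrt h$. There we use a flat-top kernel (cf. [12]). Let $N'$ bound the operator norms of the Jacobians of $F$. Let $K$ be a real, even Schwartz function whose Fourier transform equals one on a neighborhood of the ball of radius $N'$. Replace the default weights by

$$w_i=\int_{\mathcal X}r^{-d}K\Big(\frac{x'-x}r\Big)\,w_i(x',b_{\min})\,dx'.$$

The factor $w_i(x',b_{\min})$ vanishes unless $\|x'-X^i\|_\infty\le b_{\min}$. Hence these weights satisfy (7) with $b=r$. Their noise is at most $Ch^2(h/r)^{d/2-1}$, which sums to at most $Ch^2$.

We show that their bias is at most $Cr^s$. Since $b_{\min}/r\le C_0h^{2/d}$ and $k>sd$, the bound (9) at bandwidth $b_{\min}$ is at most $Cr^s$. Replacing $F$ by $T$ in the resulting integral costs $Cr^s$. Extending the integral from $\mathcal X$ to $\mathbb R^d$ also costs at most $Cr^s$, because $\psi$ is bounded, $K$ is Schwartz, and $\sqrt h/r\ge h^{-1/4}$. Thus

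$$\sum_iw_i\psi(F(X^i,\xi))=\int_{\mathbb R^d}K(z)\,\psi(T(x+rz))\,dz+O(r^s).$$

Write $T(x+rz)=T(x)+rVz+r^2E(z)$. Here $\|V\|\le N'$, and $E$ is a polynomial with bounded coefficients and $E(0)=0$. Taylor's formula gives

$$\psi(T(x+rz))=\sum_{|\alpha|<k}\frac{(r^2E(z))^\alpha}{\alpha!}(\partial^\alpha\psi)(T(x)+rVz)+O\big(r^{k+1}\|E(z)\|^k\big).$$

By the Paley–Wiener–Schwartz theorem, the bounded function $z\mapsto(\partial^\alpha\psi)(T(x)+rVz)$ has spectrum in the ball of radius $N'$. Multiplication by a polynomial does not enlarge the spectrum. Integrating each summand against $K$ therefore returns its value at $z=0$. This value is $\psi(F(x,\xi))$ for $\alpha=0$ and zero otherwise.

The bias is thus at most $Cr^s$, and its sum over $r\le h^\theta$ is at most $Ch^2$.

*Step 5: Conclusion.* In both cases, for all $i$, $u$ and $t$,

$$|\hat M_t(u;X^i)-M_t(u;X^i)|\le CR+Ch^{3/2}\,\mathbb 1\{\operatorname{dist}(X^i,\partial\mathcal X)<\sqrt h\}.$$

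For a query context $x$, this is at most $C\kappa(x)$ whenever $W_i>0$, since then $\|X^i-x\|\le Ch$.

The remaining part of $\hat S_t-S_t$ is the centered $W$-average of $(\ell_t-\ell_t^h)(v(X^i),Y^i)$. These terms are bounded by $Ch$. By (8), their centered average is at most $Ch(\delta/h^d)^{1/2}=Ch^2$ in absolute value. □

#### 3.2.3 The Upper Bound

*Proof of Theorem 1.* Work on the event of Lemma 3, which does not depend on $f$.

By (3), $\sum_iW_iv(X^i)=\bar v$. Lemmas 1 and 3 give

$$m_t(\bar v;x)\le m_t(\bar v;\hat x)+C\|x-\hat x\|\le\hat S_t(v)+C\big(\kappa(x)+hD(v)\big).$$

Taking $C_*$ at least this large proves $\mathcal U_n(x)\subseteq\mathcal U(x)$ for all $x$.

For the reverse estimate, apply Lemma 1 at each $X^i$ with $W_i>0$. Use the vertices $\hat x+ha_j$ and the weights $\lambda_j((X^i-\hat x)/h)$. The $W$-average of each such weight is $\lambda_j(0)=1/(d+1)$. The left side of constraint $t$ in (LA-ECP) is therefore at most

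$$\frac1{d+1}\sum_jm_t(v_j;\hat x+ha_j)+C\big(\kappa(x)+hD(v)\big).\tag{11}$$

For $x\in\mathcal X_h$, define

$$D^*(x)=\max_{j,l}\|\Pi(u^*(x+ha_j)-u^*(x+ha_l))\|,\qquad v_j=(1-\alpha)u^*(x+ha_j)+\alpha u^\circ(x).$$

For $\alpha\in[0,1]$ we have $D(v)\le D^*(x)$ and

$$m_t(v_j;\hat x+ha_j)\le C\|x-\hat x\|-\alpha\gamma/2.$$

By (11), $v$ is feasible when $\alpha$ is a sufficiently large constant multiple of $\kappa(x)+hD^*(x)$. This $\alpha$ is at most one for small $\delta$. Convexity of $f$ then yields

$$f(\hat u(x))\le\frac1{d+1}\sum_jz^*(x+ha_j)+C\big(\kappa(x)+hD^*(x)\big).\tag{12}$$

For $x\notin\mathcal X_h$, take every $v_j$ equal to $(1-\alpha)u^*(x)+\alpha u^\circ(x)$. The same argument gives feasibility and

$$f(\hat u(x))\le z^*(x)+C(\kappa(x)+h).$$

This completes the proof of (a).

The set $\mathcal X\setminus\mathcal X_h$ has volume $O(h)$, and the boundary layer in $\kappa$ has volume $O(\sqrt h)$. Hence $\int\kappa\le CR$. By (a), $f(\hat u)-z^*$ is nonnegative, so its $P_X$-integral is at most $1/\vartheta$ times its Lebesgue integral. Integrating (12) and using Lemma 2(i), we obtain

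$$\mathrm{Reg}(\hat u)\le CR+Ch\int_{\mathcal X_h}D^*(x)\,dx.\tag{13}$$

The constants are uniform over the objectives $f(u)-\zeta^\top u$ with $\|\zeta\|\le1$. Bound the maximum in $D^*$ by the sum over $j,l$. Since $h^{1+\sigma/2}\le h^\sigma\le R$, parts (b) and (c) follow from Lemma 2(ii) and (iii). □

#### 3.2.4 The Lower Bounds

We raise the risk at a few random contexts. A safe procedure must protect all of them, so it also pays at contexts where nothing was changed. In all models below, $X$ is uniform and $|Y|\le2L$. Assumption 4 then holds with $\gamma=1$.

**Lemma 4.** *Suppose that certain sets $S\subset\mathcal X$ of size at most $M+1$ are called admissible, and that subsets of admissible sets are admissible. Suppose that $M+1$ independent uniform points form an admissible set with probability at least $7/8$. Let $P_S$ be models indexed by the admissible sets, with optimal values $z_S^*$. Assume that, for every admissible $S$ and every $x\in S$,*

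$$z_S^*(x)>z_\emptyset^*(x)+2\beta,\qquad z^*_{S\setminus\{x\}}(x)\le z^*_\emptyset(x)+\beta,\qquad\chi^2(P_{S\setminus\{x\}}\,\|\,P_S)\le\frac{c_1\delta}2,$$

*where $c_1\in(0,1]$ is fixed and $M+1\ge\delta^{-c_1}$. Then, for small $\delta$, every procedure that is $\rho$-safe on these models has $\sup_S\mathbb E\,\mathrm{Reg}\ge\beta/2$.*

*Proof.* Call $x$ *low* if the returned value satisfies $\hat\tau(x)\le z^*_\emptyset(x)+2\beta$. Fix an admissible $S=\{x_0,\dots,x_M\}$, and let $E_j$ be the event that $x_j$ is its only low point. These events are disjoint, and each implies infeasibility under $P_S$. Hence $\sum_jP_S^n(E_j)\le\rho$.

The Cauchy–Schwarz inequality and the product formula for $1+\chi^2$ give

$$\frac1{M+1}\sum_jP^n_{S\setminus\{x_j\}}(E_j)\le\Big(\frac{\rho\,e^{c_1n\delta/2}}{M+1}\Big)^{1/2}\le\frac18.$$

For the last inequality, put $\Lambda=\log(n/\rho)$. The fraction is at most $\Lambda^{c_1}e^{-c_1\Lambda/2}$, and $\Lambda\to\infty$ as $\delta\to0$.

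Under $P_{S\setminus\{x_j\}}$, feasibility prevents all other points of $S$ from being low. So $x_j$ is low with probability at most $\rho+P^n_{S\setminus\{x_j\}}(E_j)$.

Now draw $x_0,\dots,x_M$ independently and uniformly. Draw the data from $P_{\{x_1,\dots,x_M\}}$, using $P_\emptyset$ if this set is inadmissible. By exchangeability, with probability at least $1-\frac18-\frac14-\frac18=\frac12$, the full set is admissible and $x_0$ is not low. The excess cost at $x_0$ is then at least $\beta$. Since $x_0$ is uniform and independent of the model and the data, the claim follows. □

*Proof of Theorem 2.* We give one construction for each term of $R$.

*The regression term.* Let $\phi\ge0$ be smooth and supported in the unit ball, with $\phi(0)=1$. Put $b=c_2\delta^{1/(2s+d)}$ and $M=\lfloor b^{-1/4}\rfloor$. Call $S$ admissible if its points are more than $2b$ apart. A uniform sample fails this condition with probability $O(M^2b^d)=o(1)$.

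With $\xi$ uniform on $[-1,1]$, define

$$F(x,\xi)=\xi+\phi_S(x)\,\xi(1-\xi^2),\qquad\phi_S(x)=b^s\sum_{x'\in S}\phi\Big(\frac{x-x'}b\Big).$$

The bumps have disjoint supports, so Assumption 3 holds. For small $b$, the map $F(x,\cdot)$ is an odd increasing bijection of $[-1,1]$. The conditional density of $Y$ is $\frac12+O(\phi_S(x))$, and $z_S^*=\frac12+\frac14\phi_S$.

Removing one point of $S$ gives $\chi^2\le Cb^{2s+d}=Cc_2^{2s+d}\delta$. For small $c_2$, Lemma 4 applies with $c_1=1/(8s+4d)$ and $\beta=b^s/12$.

*The linear models.* Let $r=c_2h$ and $k=d+3$. Let $g$ be the residual of $|t|$ after projection in $L^2[-1,1]$ onto the polynomials of degree less than $k$. Extend it by zero, and scale it by a positive constant so that $|g|\le1/(2d)$. Then $g$ is even, its moments of orders $0,\dots,k-1$ vanish, and $\int|t|g(t)\,dt>0$.

Let $q$ be a smooth radial probability density supported in $\{1\le\|B\|\le2\}$. Let $q_1$ be its one-dimensional marginal.

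Put $M=\lfloor r^{-1/(4d(d+1))}\rfloor$. Call $S$ admissible if its points are at least $\sqrt r$ apart and no hyperplane passes within distance $r$ of $d+1$ of them.

If $d+1$ points are that close to a hyperplane, their simplex has volume at most $Cr$. One of the points is then within $Cr^{1/d}$ of the affine hull of its predecessors. A uniform sample is therefore inadmissible with probability at most

$$C\big(M^2r^{d/2}+M^{d+1}r^{1/d}\big)=o(1).$$

Under $P_S$, let $Y=A+B^\top X$, where $(A,B)$ is drawn from an equal mixture of two distributions:

1. $B=0$, and $A$ has density proportional to $r/(r+|A|)^2$ on $[-L,L]$.
2. $(A,B)$ has density
$$\frac{q(B)}{2L}\,\mathbb 1\{|A|\le L\}\Big[1+\sum_{x'\in S}g\Big(\frac{A+B^\top x'}r\Big)\Big].$$

The second expression is a probability density. Indeed, $\|B\|\ge1$ and admissibility imply that at most $d$ summands are nonzero, so the bracket is at least $1/2$. Each summand is supported in $|A|\le L$ and integrates to zero in $A$.

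Both components are invariant under $(A,B)\mapsto(-A,-B)$, so all conditional distributions of $Y$ are symmetric. Their densities are

$$p_S(y\mid x)=p_\emptyset(y\mid x)+\sum_{x'\in S}\Delta(y,\|x-x'\|),\qquad\Delta(y,D)=\frac1{4L}\int g\Big(\frac{y-Dw}r\Big)q_1(w)\,dw.$$

For $D\ge r$, the integral equals $(r/D)\int g(t)\,q_1((y-rt)/D)\,dt$. Expanding $q_1$ and using the vanishing moments bounds it by $C(r/D)^{k+1}$. Hence, for all $D\ge0$,

$$|\Delta(y,D)|\le C(1+D/r)^{-k}\,\mathbb 1\{|y|\le r+2D\}.\tag{14}$$

The first mixture component hides this perturbation. Since $r+2D\le L$, it gives $p_S(y\mid x)\ge cr/(r+D)^2$ on the support in (14). For $x'\in S$, it follows that

$$\chi^2(P_{S\setminus\{x'\}}\,\|\,P_S)\le Cr^2\int_{\mathbb R^d}\Big(1+\frac{\|x-x'\|}r\Big)^{3-2k}dx\le Cr^{d+2}=Cc_2^{d+2}\delta.$$

By symmetry and (2),

$$z^*_S(x)=z^*_\emptyset(x)+\sum_{x'\in S}I(\|x-x'\|),\qquad I(D)=\int|y|\,\Delta(y,D)\,dy.$$

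Here $I(0)=c_3r^2$ with $c_3>0$. For $D\ge\sqrt r$, (14) gives $|I(D)|\le Cr^2(1+D/r)^{2-k}\le Cr^{5/2}$. At a point of $S$, the other points therefore contribute $O(Mr^{5/2})=o(r^2)$.

For small $c_2$, Lemma 4 applies with $c_1=1/(4d(d+1)(d+2))$ and $\beta=c_3r^2/3$. This proves the bound $c\,\delta^{2/(d+2)}$ on linear models. Together, the two constructions prove the theorem. □

*Proof of Proposition 1.* Keep $g$, $q$ and $k$ as above, and now let $r=cn^{-1/d}$. Consider

$$Y=rZ+B^\top(X-x_0),$$

where $B$ has density $q$ and is independent of $Z$. In one model $Z$ has density $1/2$ on $[-1,1]$, and in the other it has density $(1+g)/2$.

The two values of $z^*(x_0)=r\,\mathbb E|Z|$ differ by a positive constant times $r$. They are also the constraint values at $(\tau,\eta)=(0,0)$.

The conditional densities differ by $(2L/r)\Delta(y,\|x-x_0\|)$. By (14), the total variation distance between the models is at most

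$$C\int_{\mathbb R^d}(1+\|x-x_0\|/r)^{1-k}dx\le Cr^d.$$

For small $c$, the $n$-fold products are within total variation distance $1/2$. Any test then errs with probability at least $1/4$ under one of the models, which proves the claim. □

*Proof of Proposition 2.* We balance the spread of the weights against their concentration, as in [8]. The returned value $\hat\tau(x)$ is $\kappa$ plus the $\mathrm{CVaR}_{1/2}$ of the weighted empirical distribution. We use $2d+1$ linear models.

For $l=1,\dots,d$, take $Y=\pm X_l$. Let $\mu_l$ be the weighted mean of $X_l^i-x_l$, and let $e_l$ be its weighted mean absolute deviation from a median. By (2), the two excess costs are $\kappa\pm\mu_l+e_l$. The larger is at least

$$|\mu_l|+e_l\ge\tfrac12\sum_iw_i|X_l^i-x_l|.$$

Next take $Y$ to be Bernoulli$(1/4)$ and independent of $X$. With $Z=\sum_iw_i(Y^i-\frac14)$, the excess cost is $\kappa+\min\{\frac12,2Z\}$. Its positive part is at least $\frac23Z_+$. Given the features, $Z$ is centered, $\mathbb EZ^2=\frac3{16}\|w\|^2$, and $\mathbb EZ^4\le C\|w\|^4$. Hölder's inequality gives $\mathbb EZ_+\ge c\|w\|$.

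The sum of the expected regrets over these models is therefore at least

$$c\int_{\mathcal X}\mathbb E\Big[\sum_iw_i\|X^i-x\|+\|w\|\Big]dx.$$

Let $b=n^{-1/(d+2)}$. With probability at least $1/2$, at most $Cnb^d=Cb^{-2}$ observations lie within distance $b$ of $x$. On this event, either half of the weight lies farther away, or $\|w\|\ge cb$. In both cases the bracket is at least $cb$. □

## 4 Conclusions

We determined the cost of feasibility at every context for convex expected-value constraints under a smooth, nonadditive data-generating mechanism. The rate follows the regression rate until $s(d-2)=2d$. It then stays at $\delta^{2/(d+2)}$, and random-coefficient linear models already force this limit. The constraints need not be estimated to that accuracy. It suffices that the bias has the safe sign everywhere and is small on average.

The results have limits. The constants depend on the dimensions, and the margins use known smoothness and density bounds. Assumption 4 excludes dominance thresholds at which strict feasibility is impossible, such as the lowest value of a discrete benchmark.

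Two questions remain open. For a fixed objective outside Theorem 1(b), inequality (13) gives the rate $R$ whenever $\Pi u^*$ has bounded variation, but we do not know whether some such condition is necessary. We also do not know whether the optimal rate for $s>2$ can be attained by a convex program as simple as the one in Remark 2.
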